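# How much do bounded values help in the learning-augmented secretary problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal hardness results for the secretary problem, with or without predictions, use enormous candidate values. We determine how much is gained when the values lie in $[1,H]$. Without predictions, the best competitive ratio is $1/e+(C+o(1))(\ln\ln H/\ln H)^2$, where $C=8\pi^2(e-1)^2/e$. Given a prediction of the best candidate and its value, the best robustness of a 1-consistent algorithm is $(1+e^{-2})/4+(C/e+o(1))(\ln\ln H/\ln H)^2$. One can beat $1/e$ even without knowing $H$, and the optimal gain is then smaller by a factor of exactly $4\pi^2$. Finally, when all values are predicted, the optimal hardness bound $S^\star\approx0.306$ holds to within $\varepsilon$ already for values at most $(1/\varepsilon)^{O(1/\varepsilon^2)}$.

## 1 Introduction

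In the secretary problem, $n$ candidates with unknown values $v_1,\dots,v_n$ arrive in a uniformly random order. An algorithm knows $n$, sees each candidate's identity and value on arrival, and must accept or reject on the spot. It may accept only once. Its competitive ratio on an instance is its expected reward divided by $v^*=\max_i v_i$. The classical cutoff rule has ratio at least $1/e$ [Lin61, Dyn63], and this is optimal when the values are unrestricted.

A learning-augmented algorithm also receives a prediction [AGKK23, FY24]. It is *1-consistent* if it always obtains $v^*$ when the prediction is correct, and *$r$-robust* if its ratio is at least $r$ whatever the prediction. Given predictions of all $n$ values, [FY24] obtained 1-consistency with robustness $0.215$, which [KDB+26] raised to $0.221$. Recently, [BCGY26] placed the optimum between $0.306$ and $0.307$, and [CT26] identified it as the value $S^\star$ of a stopping game. [CT26] also solved the *single-prediction* model. There one is told that candidate 1 is best and has value $\hat v$, and the optimal robustness is $W^\star=(1+e^{-2})/4\approx0.284$.

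The size of the values matters for the hardness side of these results. [CL24] raised this issue and showed that values up to $19^{21}$ already prevent a 1-consistent algorithm from being $1/e$-robust. Their bound tends to $1/3$ as the range grows. The optimal bounds of [CT26] rely on the general reduction of [GST23], whose values are towers of exponentials. Without predictions, smaller constructions are known [Fer89, GST23], but to our knowledge the dependence of the optimal competitive ratio on the range has not been determined even there.

**Goal 1.** *What are the best possible guarantees when all values lie in $[1,H]$?*

Let $\rho_0(H)$ be the supremum of the ratios that randomized algorithms can guarantee for every $n$ on values in $[1,H]$, without predictions. Let $\rho_1(H)$ and $\rho_{\rm all}(H)$ be the corresponding optimal robustness of 1-consistent algorithms, given a single prediction or predictions of all values. Predicted values also lie in $[1,H]$. Write
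$$\Lambda(H)=\Big(\frac{\ln\ln H}{\ln H}\Big)^2,\qquad \kappa=\frac{2(e-1)^2}{e}\approx2.172 .$$
Our main result gives the gain from bounded values, including its leading constant.

**Theorem 1.** *As $H\to\infty$,*
$$\rho_0(H)=\frac1e+\big(4\pi^2\kappa+o(1)\big)\Lambda(H),\qquad \rho_1(H)=W^\star+\Big(\frac{4\pi^2\kappa}{e}+o(1)\Big)\Lambda(H).$$

Our algorithm for $\rho_0$ only needs $v^*$ to lie in a known interval whose endpoints have ratio $H$. The first formula therefore also gives the optimal ratio when every prediction is promised to be within a factor $\sqrt H$ of the truth. For hardness, set all predictions to $\sqrt H$. Thus the benefit of such predictions decays only polylogarithmically in their error.

Even an upper bound on the values is unnecessary.

**Theorem 2.** *There is an algorithm, using no predictions and no upper bound on the values, whose ratio on every instance with values at least $1$ is at least $1/e+g(v^*)$. Here $g$ is strictly positive, does not depend on $n$, and satisfies $g(v)=(\kappa-o(1))\Lambda(v)$ as $v\to\infty$. For $\kappa'>\kappa$, no algorithm has ratio at least $1/e+\kappa'\Lambda(v^*)$ for all $n$ and all $v^*$ above a fixed constant.*

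In the model of [CL24], we replace $1/3$ by the optimal constant while avoiding tower-sized values.

**Theorem 3.** *If $M\ge100$ is an integer and $H\ge M^{M^2+1}$, then $S^\star\le\rho_{\rm all}(H)\le S^\star+9/M$. In particular, $\rho_{\rm all}(H)=S^\star+O\big(\sqrt{\ln\ln H/\ln H}\big)$.*

The lower bound in Theorem 3 is due to [CT26]. We do not claim that the rate in Theorem 3 is tight.

Several ingredients have earlier sources. Like [CL24], we hide the best value in a geometric progression. We analyze this with a linear program in the style of [BJS14], and with the squared-sine prior known from estimating a bounded normal mean [Bic81]. Cutoffs that depend on the observed value go back to [GM66], and their worst-case benefit is related to Cover's guessing trick [Cov87]. An adversary can weaken such cutoffs by bunching values together, and we counter this by occasionally rejecting near-ties. Our 1-consistent algorithm follows the outline of the single-prediction algorithm of [CT26]. The construction for Theorem 3 is a discrete, tie-free analogue of the uninformative sequences in [Fer89, Gne94].

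**Arrival times.** Ties are broken by label, and a *record* is a candidate better than all earlier arrivals. An algorithm can attach $n$ sorted uniform samples to the arrivals, so we may assume that candidates arrive at independent uniform times in $[0,1]$. The *cutoff-$c$ rule* accepts the first record from time $c$ on. It selects the best candidate with probability at least $c\ln(1/c)$; see (4) below. Throughout, $L=\ln H$ and $\gamma=1-1/e$, so that $\sum_{k\ge1}\gamma^k=e-1$.

**Padding.** Our hard instances have at most $N$ *special* candidates, including candidate 1 when it is predicted to be best. The others are fillers of value 1. All labels except that of the predicted best are assigned at random.

A player who sees only the special candidates, arriving at independent uniform times, can simulate an $n$-candidate algorithm ALG without knowing how many candidates are special. It puts a special arrival at time $t$ in position $\lceil nt\rceil$, fills the skipped positions with fillers, and hands out unused labels at random. It gives up if two special candidates share a position. This has probability at most $N^2/n$, and otherwise the simulated order is uniform. Our guarantees must hold for every $n$, so we let $n\to\infty$ with everything else fixed and omit this error.

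## 2 Hardness construction

Let $s=L^2$ and let $K$ be the largest integer with $s^K<H$. Then
$$K^{-2}=(4+o(1))\Lambda(H),\qquad 1/s=o(K^{-2}).$$
Table 1 lists the instances. On each, the ratio of an algorithm is at most $1/s$ plus its probability of selecting the best candidate.

| Instance | Values other than 1 | Weight |
|---|---|---|
| $I_1$ | $s$ | $w_1$ |
| $I_2$ | $s,\ s^2$ | $w_2$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $I_K$ | $s,\ s^2,\ \dots,\ s^K$ | $w_K$ |

*Table 1: The hard instances. The weights are chosen below.*

By padding, it suffices to study the following *chain game*. Items of levels $1,\dots,\theta$ arrive at independent uniform times. The player sees their levels but does not know $\theta\in[K]$, and wins by accepting level $\theta$. To handle consistency, we also forbid acceptance before a given time $\sigma\in[0,1]$.

Given weights $w_j\ge0$ for $j\in\mathbb Z$ that vanish outside $[K]$, define
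$$z_j(t)=w_j-\sum_{k\ge1}w_{j+k}\frac{(1-t)^k}{k},\qquad z_j^\pm=\max\{\pm z_j,0\}.$$

**Lemma 4.** *If a player wins the chain game with probability $P_\theta$ when the top level is $\theta$, then*
$$\sum_\theta w_\theta P_\theta\le\sum_{j\in\mathbb Z}\int_\sigma^1 z_j^+(t)\,dt.$$

*Proof.* Let $f_j(t)$ be the probability of accepting level $j$, given that $\theta=j$ and that this level arrives at time $t$. Then $P_j=\int_\sigma^1f_j$.

Fix $\theta$ and condition on level $\theta$ arriving at time $t\ge\sigma$. Suppose that level $j<\theta$ arrives at time $u<t$ and that levels $j+1,\dots,\theta-1$ arrive after $u$. The history up to time $u$ then has the same law as when the top level is $j$ and arrives at $u$. Since the player accepts at most once,
$$f_\theta(t)+\sum_{j=1}^{\theta-1}\int_\sigma^t f_j(u)(1-u)^{\theta-j-1}\,du\le1 .$$
Multiply by $z_\theta^+(t)$, integrate over $[\sigma,1]$, and sum over $\theta\in[K]$. The right side becomes the claimed bound. As $z^+\ge z$, the coefficient of $f_j(u)$ on the left is at least
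$$z_j(u)+\sum_{k\ge1}(1-u)^{k-1}\int_u^1z_{j+k}(t)\,dt. \tag{1}$$
For $r\ge1$, the coefficient of $w_{j+r}$ in (1) is
$$(1-u)^r\Big(-\frac1r+1-\sum_{i=1}^{r-1}\frac1{i(i+1)}\Big)=0.$$
So (1) equals $w_j$, which proves the lemma. ∎

**Lemma 5.** *Let $0\le\alpha<1$. Let $\varphi:\mathbb R\to\mathbb R$ be Lipschitz, positive and continuously differentiable on $(\alpha,1)$, and zero elsewhere. Put $w_j=\varphi(j/K)^2$, and let $h(t)=1$ or $h(t)=t$. As $K\to\infty$,*
$$\sum_{j\in\mathbb Z}\int_0^1h\,z_j^+=c_h\sum_jw_j+\frac{\kappa\,h(1/e)\int\varphi'^2+o(1)}{K},$$
*where $c_h=\int_{1/e}^1h(t)(1+\ln t)\,dt$ equals $1/e$ or $W^\star$, respectively.*

*Proof.* We have $\sum_{j\in\mathbb Z}z_j(t)=(1+\ln t)\sum_jw_j$ for $t>0$. So the left side equals $c_h\sum_jw_j+\sum_jR_j$, where
$$R_j=\int_0^{1/e}h\,z_j^++\int_{1/e}^1h\,z_j^- .$$
For $j\ge K$, $R_j=0$. For $j\le\alpha K$, we have $w_j=0$ and $R_j\le\sum_{k\ge1}w_{j+k}\gamma^k$. Since $w_i=O((i-\alpha K)^2/K^2)$, these indices contribute $O(K^{-2})$ in total.

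For the remaining $j$, put $\varphi_j=\varphi(j/K)$ and write
$$z_j(t)=w_j(1+\ln t)-A_j(t),\qquad A_j(t)=\sum_{k\ge1}(w_{j+k}-w_j)\frac{(1-t)^k}{k}.$$
The Lipschitz condition gives $|w_{j+k}-w_j|=O(k\varphi_j/K+k^2/K^2)$. Hence $A_j$ and $A_j'$ are $O(\varphi_j/K+K^{-2})$ on $[1/4,1]$. Fix a large constant $B$. There are two cases.

1. Suppose $K\varphi_j\le B$. Then $z_j\le w_j=O(K^{-2})$ everywhere, and $|z_j|=O(K^{-2})$ on $[1/e,1]$. So $R_j=O(K^{-2})$.

2. Suppose $K\varphi_j>B$, and put $\epsilon_j=1/(K\varphi_j)$. Then $z_j(1/e)=-A_j(1/e)=O(\epsilon_jw_j)$, and $z_j'(t)=(1+O(\epsilon_j))w_j/t$ on $[1/4,1]$. The function $z_j$ is nondecreasing on $[0,1]$, so it changes sign once, at a point $1/e+O(\epsilon_j)$. Integrating between this point and $1/e$ gives
$$R_j=(1+O(\epsilon_j))\,h(1/e)\,\frac{A_j(1/e)^2}{2e\,w_j}=O(K^{-2}). \tag{2}$$

Now fix $y\in(\alpha,1)$ and let $j=\lceil yK\rceil$. Then $\epsilon_j\to0$ and
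$$KA_j(1/e)\to2\varphi(y)\varphi'(y)\sum_{k\ge1}\gamma^k=2(e-1)\varphi(y)\varphi'(y).$$
By (2), $K^2R_j\to\kappa\,h(1/e)\varphi'(y)^2$. The numbers $K^2R_j$ are uniformly bounded, so dominated convergence gives $K\sum_jR_j\to\kappa\,h(1/e)\int\varphi'^2$. ∎

*Proof of the upper bounds in Theorem 1.* Without predictions, apply Lemma 4 with $\sigma=0$ and Lemma 5 with $h=1$.

With a single prediction, predict that candidate 1 has value $H$, and give it true value 1 in every $I_\theta$. Until candidate 1 arrives, the observations are compatible with the prediction being correct and candidate 1 being uniquely best. A 1-consistent algorithm therefore accepts nobody before the arrival time $\sigma$ of candidate 1. Apply Lemma 4 conditionally on $\sigma$. Averaging over $\sigma$ turns $\int_\sigma^1z_j^+$ into $\int_0^1t\,z_j^+(t)\,dt$, so Lemma 5 applies with $h(t)=t$.

In either setting, suppose that the ratio on $I_\theta$ is at least $r_\theta$ for all large $n$. Since $1/s=o(K^{-2})$ and $\sum_\theta w_\theta=O(K)$, we obtain
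$$\sum_\theta w_\theta(r_\theta-c_h)\le\frac{\kappa\,h(1/e)\int\varphi'^2+o(1)}{K}. \tag{3}$$
Take $\varphi(y)=\sin(\pi y)$ on $(0,1)$, so that $\sum_\theta w_\theta=K/2$ and $\int\varphi'^2=\pi^2/2$. A guarantee $r$ that holds on every instance must then satisfy
$$r-c_h\le\big(\pi^2\kappa\,h(1/e)+o(1)\big)K^{-2}=\big(4\pi^2\kappa\,h(1/e)+o(1)\big)\Lambda(H).\qquad∎$$

## 3 A matching algorithm

The algorithm uses a slightly earlier cutoff for larger values. This helps when the best few values are far apart. When two of them are close, we gain in another way: either the second-best candidate is itself valuable, or rejecting a near-tie gives an extra chance to reach the best one.

For $\ell\ge100$, define
$$d(\ell)=2\ln\ell-4\ln\ln\ell,\qquad p(\ell)=\frac{(\ln\ell)^3}{\ell^2}.$$
The function $d$ is positive and increasing, and $p$ is decreasing and below $1/2$.

**TiltedDynkin.** The parameters are a nonincreasing cutoff function $\tau:\mathbb R\to[0.3,0.4]$ and a nondecreasing 1-Lipschitz function $\lambda:\mathbb R\to[100,\infty)$.

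1. Before any arrival, draw $\xi$ uniformly from $[0,1]$.
2. Call a record of log-value $x$ *vetoed* if $\xi\le p(\lambda(x))$ and some earlier arrival has log-value greater than $x-d(\lambda(x))$.
3. Accept the first record that is not vetoed and whose time $t$ and log-value $x$ satisfy $t\ge\tau(x)$.

**Lemma 6.** *For every integer $J\ge1$ there is a constant $\ell_J$ with the following property. Suppose that $\ell=\lambda(\ln v^*)\ge\ell_J$, and put $\tau_k=\tau\big(\ln v^*-k\,d(\ell/2)\big)$. Then the ratio of TiltedDynkin is at least*
$$\tau_0\ln\frac1{\tau_0}+\min\left\{\frac{(\ln\ell)^{5/2}}{\ell^2},\ \sum_{k=1}^J(\tau_k-\tau_0)\frac{(1-\tau_k)^k}{k}\right\}.$$

*Proof.* Index the candidates by rank, with log-values $x_1\ge\dots\ge x_n$ and arrival times $t_1,\dots,t_n$. Let $E$ be the event that $t_1\ge\tau_0$ and that the best candidate $i$ arriving before $t_1$, if there is one, has $t_i<\tau(x_i)$. On $E$, every record $j$ before $t_1$ has $t_j\le t_i<\tau(x_i)\le\tau(x_j)$ and is rejected. So on $E$ the best candidate is accepted unless it is vetoed. Conditioning on $t_1=t$ gives
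$$\begin{aligned}\Pr(E)&=\int_{\tau_0}^1\Big[(1-t)^{n-1}+\sum_{i=2}^n(1-t)^{i-2}\min\{t,\tau(x_i)\}\Big]dt\\
&=\tau_0\ln\frac1{\tau_0}+\int_{\tau_0}^1(1-t)^{n-1}\Big(1-\frac{\tau_0}t\Big)dt+\sum_{i=2}^n\int_{\tau_0}^1(1-t)^{i-2}\big(\min\{t,\tau(x_i)\}-\tau_0\big)dt.\end{aligned}\tag{4}$$
All terms in the second line are nonnegative.

If $n>J$, call an index $i\le J$ *close* when $x_{i+1}>x_i-d(\lambda(x_i))$. If $2\le n\le J$, use the same definition for $i=1$. The best candidate can be vetoed only if index 1 is close, and then only with probability at most $p(\ell)$. There are four cases.

1. *We have $n\le J$.* The middle term of (4) is at least a positive constant depending only on $J$. The veto costs at most $p(\ell)$.

2. *We have $n>J$ and index 1 is close.* Consider the event that $\xi>1/2$, $t_2\in[0.4,0.5]$, $t_1>0.5$, and $t_3<0.3$ if $n\ge3$. It has probability at least $0.0075$, and on it rank 2 is accepted. That candidate has value at least $e^{-d(\ell)}v^*$. So the ratio is at least
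$$\Pr(E)-\frac{(\ln\ell)^3}{\ell^2}+0.0075\,\frac{(\ln\ell)^4}{\ell^2}.$$

3. *We have $n>J$, index 1 is not close, and some $i\in\{2,\dots,J\}$ is close.* Consider the event
$$\xi\le p(\ell),\quad t_{i+1}<0.3,\quad t_i\in[0.4,0.5),\quad t_1\in[0.5,0.6],\quad t_2,\dots,t_{i-1}>0.6.$$
The only record in $[0.3,t_1)$ is rank $i$. It is vetoed, because $i$ is close and $p(\lambda(x_i))\ge p(\ell)$. So the best candidate is accepted. This event is disjoint from $E$, and hence the ratio is at least $\Pr(E)+0.003\cdot0.4^J\,p(\ell)$.

4. *We have $n>J$ and no index is close.* We claim that $x_{k+1}\le x_1-k\,d(\ell/2)$ for every $k\le J$. If $x_k\ge x_1-\ell/2$, then $\lambda(x_i)\ge\ell/2$ for all $i\le k$, so each of the first $k$ gaps is at least $d(\ell/2)$. Otherwise the claim follows from $J\,d(\ell/2)\le\ell/2$, which holds for large $\ell$. Thus $\tau(x_{k+1})\ge\tau_k$. Restricting its integral to $t\ge\tau_k$, we see that the term $i=k+1$ of (4) is at least $(\tau_k-\tau_0)(1-\tau_k)^k/k$.

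For large $\ell$, the gain over $\tau_0\ln(1/\tau_0)$ in each of the first three cases exceeds $(\ln\ell)^{5/2}/\ell^2$. The fourth case gives the other term of the minimum. ∎

We use Lemma 6 in the following form. Let $\ell\to\infty$ and put $\eta=2\ln\ell/\ell$, so that $d(\ell/2)=(1+o(1))\eta\ell$. Suppose that
$$\tau_0=\frac1e+a\eta,\qquad \tau_k-\tau_0=(kb+o(1))\eta^2\quad(k\le J),$$
with $a$ and $b$ bounded. Then $\tau_0\ln(1/\tau_0)=1/e-(e/2)a^2\eta^2+O(\eta^3)$. The sum in Lemma 6 is $O(\eta^2)$, so it eventually attains the minimum. The ratio is therefore at least
$$\frac1e+\Big((e-1)(1-\gamma^J)\,b-\frac e2a^2-o(1)\Big)\eta^2. \tag{5}$$

*Proof of the lower bound on $\rho_0(H)$.* Fix $0<\omega<\pi$, and fix $\beta>0$ with $\omega(1/2+\beta)<\pi/2$. Take $\lambda\equiv L$, so that $\eta^2=4\Lambda(H)$. For $x\in[-\beta L,L]$, put
$$\tau(x)=\frac1e-\eta\,\frac{2(e-1)}e\,\omega\tan\Big(\omega\Big(\frac xL-\frac12\Big)\Big),$$
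and extend $\tau$ continuously by constants. This function is nonincreasing and equals $1/e+O(\eta)$.

Let $T$ be the value of the tangent at $x=\ln v^*$. Uniformly over $v^*\in[1,H]$, the bound (5) applies with
$$a=-\frac{2(e-1)}e\,\omega T,\qquad b=\frac{2(e-1)}e\,\omega^2(1+T^2).$$
These satisfy $(e-1)b-ea^2/2=\kappa\omega^2$. Since $b$ is bounded and $J$ is arbitrary, the ratio is at least
$$\frac1e+\Delta,\qquad\text{where }\Delta=(4\kappa\omega^2-o(1))\Lambda(H). \tag{6}$$
Finally, let $\omega\to\pi$. ∎

*Proof of the lower bound on $\rho_1(H)$.* Use the same parameters, and let $\tau_{\min}=\tau(L)=1/e-o(1)$ be the smallest cutoff. Let $\sigma$ be the arrival time of candidate 1, and call a value *large* if it exceeds $\hat v$.

From the first large arrival on, follow the cutoff-$0.2$ rule on the large values. Until then, proceed as follows. Accept nobody before $\sigma$, and accept candidate 1 if $v_1=\hat v$. If $v_1<\hat v$, act according to $\sigma$:

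- If $\sigma<\tau_{\min}$, ignore candidate 1 and run TiltedDynkin on all the others.
- If $\tau_{\min}\le\sigma<1/e$, ignore candidate 1 and run the cutoff-$1/e$ rule on all the others.
- If $1/e\le\sigma<0.7$, reject candidate 1 and accept the next record.
- If $\sigma\ge0.7$, accept candidate 1 if it is a record, and otherwise accept the next record.

The first two options can be implemented because those rules accept nobody before $\sigma$. In the last two, candidate 1 counts when records are determined. A correct prediction produces no large value, so the algorithm is 1-consistent. For an incorrect prediction, there are three cases.

1. *There are $m\ge1$ large values.* If $v_1$ is large, the success probability is at least $0.2\ln5>0.32$.

   Otherwise, suppose the best candidate arrives at time $t\ge0.2$. It is accepted if candidate 1 and all other large candidates arrive after $t$. It is also accepted if the best large candidate before $t$ arrives at a time $u<0.2$ and $\sigma>u$. Since $\int_0^{0.2}(1-u)\,du=0.18$, the success probability is at least
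$$b_m=\frac{0.8^{m+1}}{m+1}+0.18\sum_{k=1}^{m-1}\frac{0.8^k}k.$$
   The difference $b_{m+1}-b_m$ has the sign of $m^2-21m+18$. Therefore
$$b_m\ge b_{21}\ge0.18\,\big(\ln5-5\cdot0.8^{21}/21\big)>0.289.$$

2. *No value is large and candidate 1 is best.* It is accepted with probability at least $0.3$.

3. *No value is large and candidate 1 has rank $j\ge2$.* Here $v_1<\hat v$. The range $\sigma<1/e$ contributes at least $e^{-2}+\tau_{\min}\Delta$ to the ratio.

   Now fix $\sigma\ge1/e$, and let the best candidate arrive at time $t>\sigma$. With probability $(1-t)^{j-2}$, none of the ranks $2,\dots,j-1$ arrives before $t$, and we then succeed if $\sigma<0.7$. Otherwise, we succeed if the best of those that do arrive comes before $\sigma$, which has conditional probability $\sigma/t$. Integrating, the ratio is at least
$$\tau_{\min}\Delta+e^{-2}+\int_{1/e}^1\sigma\ln\frac1\sigma\,d\sigma+\int_{1/e}^1(1-t)^{j-2}D(t)\,dt,$$
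   where
$$D(t)=\min\{t,0.7\}-\frac1e-\frac{t^2-e^{-2}}{2t}.$$
   The two middle terms sum to $W^\star$. On $[1/e,0.7]$ we have $D(t)=(t-1/e)^2/(2t)\ge0$. After that $D$ decreases, changing sign once at some $t_0$. Also,
$$\int_{1/e}^1D=\frac{(0.7-1/e)^2}2+0.3\Big(0.7-\frac1e\Big)-\frac{1-3e^{-2}}4>0.006.$$
   Hence $\int(1-t)^{j-2}D\ge(1-t_0)^{j-2}\int D\ge0$, and the ratio is at least $W^\star+\tau_{\min}\Delta$.

Since $W^\star<0.284$, the robustness is at least $W^\star+\tau_{\min}\Delta$ for large $H$. Using (6) and letting $\omega\to\pi$ completes the proof of Theorem 1. ∎

## 4 Extension to unknown $H$

The factor $\pi^2$ in Theorem 1 is the minimum of $\int\varphi'^2/\int\varphi^2$ over functions vanishing at 0 and 1. When $H$ is unknown, its place is taken by the constant $1/4$ in Hardy's inequality.

*Proof of Theorem 2.* Let $x_0$ be a large constant. Run TiltedDynkin with $\lambda(x)=x_0+\max\{x,0\}$ and
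$$\tau(x)=\frac1e+\frac{e-1}e\cdot\frac{2\ln(x+x_0)}{x+x_0}\qquad(x\ge-x_0/2),$$
extended continuously by a constant to the left. Then $\ell=x_0+\ln v^*$, and (5) applies with $a=b=(e-1)/e$. It gives a ratio of at least
$$\frac1e+\big(\kappa(1-2\gamma^J)-o(1)\big)\Big(\frac{\ln\ell}\ell\Big)^2,$$
where the error term depends only on $J$ and $\ell$. Since $2\gamma^2<1$, taking $J=2$ and $x_0$ large makes the gain positive for every $v^*\ge1$. Since $J$ is arbitrary, the gain is at least $(\kappa-o(1))\Lambda(v^*)$ as $v^*\to\infty$.

Conversely, suppose that an algorithm achieves the constant $\kappa'$. Fix $\alpha\in(0,1)$ and use the construction of Section 2 with $H\to\infty$ and
$$\varphi(y)=\sqrt y\,\sin\Big(\frac{\pi\ln y}{\ln\alpha}\Big)\qquad(\alpha<y<1).$$
Uniformly for $\alpha K\le\theta\le K$, we have $\Lambda(s^\theta)=(1+o(1))/(4\theta^2)$. Multiplying (3) by $K$ and passing to the limit gives
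$$\frac{\kappa'}4\int_\alpha^1\frac{\varphi(y)^2}{y^2}\,dy\le\kappa\int_\alpha^1\varphi'(y)^2\,dy=\kappa\Big(\frac14+\frac{\pi^2}{(\ln\alpha)^2}\Big)\int_\alpha^1\frac{\varphi(y)^2}{y^2}\,dy.$$
The equality follows by substituting $u=\ln y$. Letting $\alpha\to0$ yields $\kappa'\le\kappa$. ∎

## 5 Extension to predictions of all values

The *sentinel game* of [CT26] has an unknown number $m\ge1$ of candidates and one recognizable sentinel, all arriving at independent uniform times. The player observes times and relative ranks, but no values. It loses if the sentinel precedes every candidate, and otherwise wins by accepting the best candidate. The constant $S^\star$ is the optimal winning probability in the worst case over $m$.

We use two results from [CT26, Theorems 2.2 and 3.1]. First, given predictions of all values, some 1-consistent algorithm always selects the best candidate with probability at least $S^\star$. This gives $\rho_{\rm all}(H)\ge S^\star$. Second, $S^\star\approx0.306$, and in particular $S^\star<1/3$.

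**Lemma 7.** *Let $M\ge100$. If a policy wins the sentinel game with probability at least $r$ for every $m\le M$, then $r\le S^\star+6/M$.*

*Proof.* Put $\delta=3/M$, and let $F$ be the event that some candidate arrives before time $\delta$. The new policy uses the cutoff-$1/e$ rule on $F$ and the given policy otherwise. Whether $F$ occurs is known at the first candidate's arrival.

With $m$ candidates and only relative ranks, the optimal success probability is at most $1/e+1/m$. Indeed, an optimal rule skips some number $k$ of candidates [GM66]. It succeeds with probability $1/m$ if $k=0$, and otherwise with probability $\frac km\sum_{j=k}^{m-1}\frac1j\le\frac1m+\frac km\ln\frac mk$. The order of the ranks is independent of the sorted arrival times, and $\Pr(F)\le m\delta$. So the probability that $F$ occurs and the given policy wins is at most $\Pr(F)/e+\delta$.

For the new policy, condition on the best candidate arriving at time $t\ge1/e$ and on a nonempty set of candidates arriving before it. Their times are independent and uniform on $[0,t]$. Consider the events that the best of them arrives before $1/e$ and that one of them arrives before $\delta$. Both are decreasing in the times, so they are positively correlated by Harris's inequality. The first has probability $1/(et)$. Also requiring the sentinel to arrive after $\delta$, we find that $F$ occurs and the new policy wins with probability at least
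$$(1-\delta)\,\frac{1-(1-\delta)^{m-1}}e\ \ge\ \frac{\Pr(F)}e-\delta. \tag{7}$$

For $m\le M$, the new policy therefore wins with probability at least $r-2\delta$. For $m>M$, the left side of (7) is at least $0.97(1-e^{-3})/e>1/3>S^\star$. By the definition of $S^\star$, we must have $r-2\delta\le S^\star$. ∎

Next, we construct distinct numbers that reveal nothing about future records. Draw coupons independently and uniformly from $[M]$, and let $T_i$ be the index of the first draw of coupon $i$. The $T_i$ are distinct and exchangeable, with mean $M$. Let $U$ be uniform on $[K]$ and independent of the draws, where now $K=M^2$. Put
$$X_i=U-T_i,\qquad Y_i=U+T_1-T_i.$$
Given the coupons, the two vectors differ by a shift of $U$ by $T_1$. Their total variation distance is therefore at most $\mathbb E[T_1]/K=1/M$. Let $Z_i$ indicate that $Y_i$ exceeds all of $Y_1,\dots,Y_{i-1}$. By exchangeability, the $Z_i$ are distributed as the record indicators of a uniformly random order.

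**Lemma 8.** *For every $k$, the vector $(Y_1,\dots,Y_k)$ is independent of $(Z_{k+1},\dots,Z_M)$.*

*Proof.* Split the draws just before the first coupon from $[k]$. Given the first part, the second consists of a uniform element of $[k]$ followed by independent uniform draws. So the two parts are independent. The differences $T_1-T_i$ for $i\le k$ depend only on the second part. For $i>k$, we have $Z_i=1$ exactly when coupon $i$ appears in the first part before any of $k+1,\dots,i-1$. This depends only on the first part. ∎

*Proof of Theorem 3.* Let ALG be 1-consistent and $r$-robust. Set $s=M$ and use the prediction $(s,1,\dots,1)$. For an integer *level* $x$, put
$$V(x)=s^{\,2+\min\{\max\{x,0\},\,K-1\}}\in[s^2,H].$$
For $m\le M$, consider the random instance in which candidate 1 has value $s$, another $m$ candidates have values $V(X_1),\dots,V(X_m)$, and the rest are fillers. By exchangeability, we may index these $m$ candidates in their order of arrival.

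The highest level is positive except with probability at most $\Pr(U\le T_1)\le1/M$. When it is positive, its value is at least $s$ times every other value. Thus ALG accepts the highest level with probability at least $r-2/M$. If the levels $X_i$ are replaced by $Y_i$, this probability is still at least $r-3/M$.

A player in the sentinel game can generate the levels $Y_i$ online. By Lemma 8, the law of $Y_k$ given $Y_1,\dots,Y_{k-1}$ and all the $Z_i$ depends only on $Y_1,\dots,Y_{k-1}$ and $Z_k$. It does not depend on $m$. At the $k$th arrival, the player sets $Z_k$ to the observed record indicator and samples $Y_k$ from this law. Using padding, it feeds $V(Y_k)$ to ALG, presents the sentinel as candidate 1, and copies the decisions of ALG. It gives up if more than $M$ candidates arrive.

For $m\le M$, the generated levels have the law of $(Y_1,\dots,Y_m)$, independently of the sorted arrival times and the sentinel's time. The highest level belongs to the last record, which is the truly best candidate. If the sentinel comes first, everything ALG has seen agrees with the prediction, so 1-consistency forces it to accept candidate 1. Hence the player wins whenever ALG accepts the highest level.

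The player thus wins with probability at least $r-3/M$ for every $m\le M$. Lemma 7 gives $r\le S^\star+9/M$. The largest $M$ with $M^{M^2+1}\le H$ has order $\sqrt{\ln H/\ln\ln H}$, which gives the stated rate. ∎

## References

[AGKK23] A. Antoniadis, T. Gouleakis, P. Kleer, and P. Kolev. Secretary and online matching problems with machine learned advice. *Discrete Optimization*, 2023.

[BCGY26] E. Balkanski, J. Chatzitheodorou, V. Gkatzelis, and D. Yang. A unifying LP framework for secretaries with predictions. arXiv:2612.13514, 2026.

[Bic81] P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, 1981.

[BJS14] N. Buchbinder, K. Jain, and M. Singh. Secretary problems via linear programming. *Mathematics of Operations Research*, 2014.

[CL24] D. Choo and C. K. Ling. A short note about the learning-augmented secretary problem. arXiv:2410.06583, 2024.

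[Cov87] T. M. Cover. Pick the largest number. In *Open Problems in Communication and Computation*, 1987.

[CT26] Z. Chen and Z. G. Tang. Secretary with predictions: Optimal robustness under perfect consistency. arXiv:2612.14669, 2026.

[Dyn63] E. B. Dynkin. The optimum choice of the instant for stopping a Markov process. *Soviet Mathematics Doklady*, 1963.

[Fer89] T. S. Ferguson. Who solved the secretary problem? *Statistical Science*, 1989.

[FY24] K. Fujii and Y. Yoshida. The secretary problem with predictions. *Mathematics of Operations Research*, 2024.

[GM66] J. P. Gilbert and F. Mosteller. Recognizing the maximum of a sequence. *Journal of the American Statistical Association*, 1966.

[Gne94] A. V. Gnedin. A solution to the game of googol. *Annals of Probability*, 1994.

[GST23] N. Gravin, E. Sun, and Z. G. Tang. Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. *FOCS*, 2023. arXiv:2204.01418.

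[KDB+26] H. Karisani, M. Daneshvaramoli, H. Beyhaghi, M. Hajiesmaili, and C. Musco. The secretary problem with predictions and a chosen order. arXiv:2601.07482, 2026.

[Lin61] D. V. Lindley. Dynamic programming and decision theory. *Applied Statistics*, 1961.
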